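# Sharp Growth Limits for the Spectral Safeguard of an Accelerated Perry-Type Projection Method for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated spectral Perry-type conjugate gradient projection method of Liu, Wu, Shao and Wu caps its acceleration parameter by a constant $\Gamma_{\max}$. We determine how far this cap can be lifted, by replacing it with $\Gamma_{\max}G_k$ at iteration $k$. Under the original assumptions, Lipschitz continuity and a Minty condition at every solution, global convergence holds if and only if $\sum G_k^{-2}=\infty$. For over-relaxation with unit trial step and inertia at most $1/50$, this condition is already necessary on $2\times2$ linear monotone systems. For strongly monotone Lipschitz mappings, no cap is needed without inertia. With inertia $\phi\in(0,1)$ and a control sequence bounded below by a positive multiple of $\phi^{2k}$, convergence on this class holds for every $\Gamma_{\max}$ if and only if $\sum\phi^{-k}G_k^{-2}=\infty$. In particular, arbitrarily small inertia can drive the uncapped method to a non-solution of a strongly convex problem. If the relaxation factor is at least one, the condition number of that problem can be arbitrarily close to one.

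**AMS subject classifications:** 65H10, 65K05, 90C30

**Key words:** Nonlinear equations, derivative-free projection method, spectral safeguard, inertial extrapolation, counterexample.

## 1 Introduction

Large systems of nonlinear equations occur in sparse recovery [19] and in traffic equilibrium [12]. When Jacobians are too costly, a common choice is a derivative-free method built on the hyperplane projection step of Solodov and Svaiter [15]. Its search direction is usually a multiple of the negative residual plus a conjugate gradient term. The multiple is often a secant quotient in the spirit of Barzilai and Borwein [3], confined to a fixed interval; see [9] and, recently, [5].

Stanimirović and Miladinović [17] introduced one such acceleration parameter. Ivanov *et al.* [7] developed it into the MSM scheme, which was carried over to monotone equations in [6]. In these works the parameter is only reset when it fails to be positive. Following Jiang and Huang [8], Liu *et al.* [11] imposed fixed lower and upper bounds on it. They combined it with the Perry parameter of Sabi'u *et al.* [14] and an inertial step, and proved global convergence of the resulting ASPCGP method without monotonicity. The upper bound $\Gamma_{\max}$ supplies their sufficient descent constant. They did not determine whether it is needed for convergence.

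The corresponding question for trust-region methods is classical. Powell [13] allowed the model Hessians to grow linearly, and Toint [18] worked under a divergent-series condition. We know of no sharp criterion of this kind for the MSM parameter. Nor do the existing inertial analyses [1, 2, 11] suggest that summable inertia should affect the answer.

We replace the cap by $\Gamma_{\max}G_k$, where $G_k\in[1,\infty]$ is an arbitrary prescribed sequence, and prove the following results.

- Under the assumptions of [11], and for all admissible parameters, the method is globally convergent if and only if $\sum G_k^{-2}=\infty$. Thus the cap may grow like $\sqrt k$, but like no higher power of $k$.
- For relaxation $\gamma>1$, unit trial step and inertia $\phi\le1/50$, necessity holds already for linear monotone systems. This range contains both parameter sets tested in [11]. With a constant cap, the same example requires a number of iterations at least proportional to $\Gamma_{\max}^2$.
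- On strongly monotone Lipschitz mappings, the cap can be deleted if $\phi=0$. If $\phi>0$ and the control sequence satisfies $\inf\phi^{-2k}\epsilon_k>0$, convergence holds for every $\Gamma_{\max}$ if and only if $\sum\phi^{-k}G_k^{-2}=\infty$. Necessity holds for gradient mappings with condition number arbitrarily close to $\max\{1,1/\gamma\}$.

Lemma 3.1 below is the standard inertial argument of [1, 11]. Building an objective around the iterates, as in Example III, is a familiar device for quasi-Newton counterexamples [4, 10]. The planar rotation in Example II is a classical test mapping. The main new ingredients are the analysis of the angle between momentum and residual, and the use of that angle to control the MSM update.

Section 2 states the algorithm. Section 3 proves the sufficient conditions, Section 4 shows that they are sharp, and Section 5 concludes.

## 2 Motivation and algorithm

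We consider

$$E(x)=0,\qquad E:\mathbb R^n\to\mathbb R^n. \tag{2.1}$$

The MSM update compares consecutive residuals $e_k$ and $e_{k+1}=e_k+p_k$ through the quotient

$$F_k:=-\frac{p_k^\top e_k}{\|p_k\|^2}=\frac12+\frac{\|e_k\|^2-\|e_{k+1}\|^2}{2\|p_k\|^2}. \tag{2.2}$$

The spectral step is multiplied by at most $F_k$ when $F_k>0$ and no safeguard intervenes. It is therefore at least halved whenever the residual turns without changing length. The cap is what stops this decay.

The following is Algorithm 1 of [11] with zero stopping tolerance and a variable cap.

**Algorithm 1. ASPCGP method with variable cap.**

**Step 0.** Choose $r,\sigma,\mu,\nu>0$, $\varrho\ge0$, $\varsigma\in(0,1]$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\phi\in[0,1)$, $0<\Gamma_{\min}\le1\le\Gamma_{\max}$, and a summable sequence $\epsilon_k\in[0,1]$. For $k\ge1$, put $M_k=\Gamma_{\max}G_k$ with $G_k\in[1,\infty]$. Set $y_0=x_0$, $\Gamma_0=a_0=M_0=1$, $g_0=0$ and $k=0$. Stop whenever $E$ vanishes at $x_k$, $y_k$ or $z_k$.

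**Step 1.** Put $e_k=E(y_k)$ and $d_k=-a_ke_k+g_k$. For $k\ge1$, writing $s=s_{k-1}$ and $p=p_{k-1}$,

$$a_k=\frac{\zeta_{k-1}}{\Gamma_k},\qquad g_k=\beta_k\Big(s-\frac{e_k^\top s}{\|e_k\|^2}e_k\Big),$$

$$\beta_k=\begin{cases}\dfrac{e_k^\top\big(p-(s^\top p)s/\|s\|^2\big)}{s^\top p+r\|s\|^2},&s^\top p\ge0,\\[2mm] \varrho\|e_k\|/\|s\|,&s^\top p<0.\end{cases}$$

**Step 2.** Let $t_k$ be the largest $t\in\{\varsigma,\varsigma\rho,\varsigma\rho^2,\dots\}$ such that

$$-E(y_k+td_k)^\top d_k\ge\sigma t\|d_k\|^2\min\{\mu,\nu\|E(y_k+td_k)\|\}. \tag{2.3}$$

Put $z_k=y_k+t_kd_k$ and $\zeta_k=1+t_k-t_k^2$.

**Step 3.** Put $x_{k+1}=y_k-\gamma\xi_kE(z_k)$, where $\xi_k=E(z_k)^\top(y_k-z_k)/\|E(z_k)\|^2$.

**Step 4.** Put $y_{k+1}=x_{k+1}+\phi_{k+1}(x_{k+1}-x_k)$, where

$$\phi_{k+1}=\min\{\phi,\ \epsilon_{k+1}/\|x_{k+1}-x_k\|^2\},$$

and $\phi_{k+1}=0$ if $x_{k+1}=x_k$.

**Step 5.** Put $s_k=y_{k+1}-y_k$, $p_k=E(y_{k+1})-E(y_k)$ and

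$$\widetilde\Gamma_{k+1}=-\frac{\Gamma_k\|p_k\|^2}{t_k\zeta_k\,p_k^\top e_k}. \tag{2.4}$$

Set $\Gamma_{k+1}=1$ if $\widetilde\Gamma_{k+1}\le\Gamma_{\min}$, and $\Gamma_{k+1}=\min\{\widetilde\Gamma_{k+1},M_{k+1}\}$ otherwise. Increase $k$ and return to Step 1.

**Remark 2.1.**

(i) The choice $G_k\equiv1$ gives the method of [11], and $G_k\equiv\infty$ removes the cap.

(ii) In [11], $a_k$ is written with $\zeta_k$, which is unavailable before the line search. We use the latest computed value. Note that $\zeta_k\in[1,5/4]$ and $t_k\zeta_k\le1$.

(iii) To cover undefined quotients, we set $\beta_k=0$ if $s_{k-1}=0$, and $\Gamma_{k+1}=1$ if $p_k^\top e_k=0$. Neither case occurs in our examples.

We write

$$u_k=x_{k+1}-y_k,\qquad v_k=x_k-x_{k-1},\qquad h_k=\|z_k-y_k\|,$$

with $x_{-1}=x_0$ and $\phi_0=\epsilon_0=0$. Then

$$v_{k+1}=\phi_kv_k+u_k,\qquad s_k=u_k+\phi_{k+1}v_{k+1},\qquad \|y_k-x_k\|^2\le\phi_k\|v_k\|^2\le\epsilon_k. \tag{2.5}$$

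Let $\theta_k$ be the angle between the lines spanned by $e_k$ and $s_{k-1}$, with $\theta_k=0$ if $k=0$ or $s_{k-1}=0$.

**Lemma 2.1.** *If $E$ is $L$-Lipschitz continuous, then*

$$e_k^\top d_k=-a_k\|e_k\|^2,\qquad \frac1{M_k}\le a_k\le\frac5{4\Gamma_{\min}},\qquad \|g_k\|\le\max\Big\{\frac Lr,\varrho\Big\}\|e_k\|\sin\theta_k.$$

*Every $t>0$ with $(L+\sigma\mu)t\|d_k\|^2\le a_k\|e_k\|^2$ satisfies (2.3). In particular, the line search terminates.*

*Proof.* The first two claims follow from $g_k\perp e_k$ and $\Gamma_{\min}\le\Gamma_k\le M_k$. For $k\ge1$, we have

$$\|g_k\|=|\beta_k|\,\|s_{k-1}\|\sin\theta_k,\qquad |\beta_k|\,\|s_{k-1}\|\le\max\{L/r,\varrho\}\|e_k\|.$$

Finally, the left side of (2.3) is at least $a_k\|e_k\|^2-Lt\|d_k\|^2$, and its right side is at most $\sigma\mu t\|d_k\|^2$. □

## 3 Convergence analysis

We use the hypotheses of [11]. The first goes back to [16].

**Assumption 3.1.** The solution set of (2.1) is nonempty, and $E(x)^\top(x-x^*)\ge0$ for every solution $x^*$ and every $x\in\mathbb R^n$.

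**Assumption 3.2.** The mapping $E$ is $L$-Lipschitz continuous.

A run *converges* if it stops at a solution, or if $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ tend to a common solution. It *stalls* if it is infinite and $\inf_k\|e_k\|>0$. In this section, $c$ and $C$ denote positive constants that may depend on the run but not on $k$. We write $[a]_\pm=\max\{\pm a,0\}$.

**Lemma 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. For a solution $x^*$, put*

$$W_k=\|x_k-x^*\|^2-\|x_{k-1}-x^*\|^2,\qquad Q_k=\frac{2-\gamma}{\gamma}\|u_k\|^2+2\gamma\xi_kE(z_k)^\top(z_k-x^*).$$

*Then $Q_k\ge0$, $\sum Q_k<\infty$, and*

$$W_{k+1}=\phi_kW_k+\phi_k(1+\phi_k)\|v_k\|^2-Q_k, \tag{3.1}$$

$$\|x_k-x^*\|^2\le\|x_0-x^*\|^2+\frac2{1-\phi}\sum_j\epsilon_j. \tag{3.2}$$

*Moreover, $h_k^2\le C\|u_k\|$, and every run either converges or stalls.*

*Proof.* The line search gives $\xi_k>0$, so $Q_k\ge0$. Expanding Steps 3 and 4 gives

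$$\|x_{k+1}-x^*\|^2=\|y_k-x^*\|^2-Q_k,$$

$$\|y_k-x^*\|^2=\|x_k-x^*\|^2+\phi_kW_k+\phi_k(1+\phi_k)\|v_k\|^2.$$

This proves (3.1). Hence $[W_{k+1}]_+\le\phi[W_k]_++2\epsilon_k$, and

$$\sum_k[W_k]_+\le\frac2{1-\phi}\sum_k\epsilon_k.$$

This yields (3.2) and the existence of $\lim\|x_k-x^*\|$. Summing (3.1) yields $\sum Q_k<\infty$.

By (2.5) and Lemma 2.1, the sequences $y_k$, $d_k$, $z_k$ and $E(z_k)$ are bounded. Therefore (2.3) gives

$$\|u_k\|\ge\gamma\sigma h_k^2\min\{\mu/\|E(z_k)\|,\nu\}\ge ch_k^2.$$

If an infinite run does not stall, a subsequence of $\{y_k\}$ tends to a solution $\bar y$. Since $y_k-x_k\to0$, $h_k\to0$ and $\lim\|x_k-\bar y\|$ exists, all three sequences tend to $\bar y$. □

**Lemma 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that the run stalls. Then $\inf_k\|E(z_k)\|>0$, $\sum\xi_k^2<\infty$ and $h_k^2\le C\xi_k$. For all large $k$,*

$$a_k^2\le C(\xi_k^2+\xi_k\sin^2\theta_k). \tag{3.3}$$

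*In particular, $a_k^2\le C\xi_k$ and $a_k\to0$.*

*Proof.* Since $h_k\to0$, the nonzero vectors $E(z_k)$ are bounded away from zero. Thus $\xi_k$ is comparable with $\|u_k\|$, and the first claims follow from Lemma 3.1. Next,

$$\xi_k\|E(z_k)\|^2=-t_kE(z_k)^\top d_k\ge t_ka_k\|e_k\|^2-Lh_k^2,$$

so $t_ka_k\le C\xi_k$. This proves (3.3) when $t_k=\varsigma$.

Otherwise $t_k/\rho$ was rejected, and Lemma 2.1 gives $a_k\le Ct_k\|d_k\|^2$. Hence

$$a_k^2\le C\xi_k\|d_k\|^2\le C\xi_k(a_k^2+\sin^2\theta_k).$$

As $\xi_k\to0$, the term $C\xi_ka_k^2$ can be absorbed on the left. □

The bound $a_k^2\le C\xi_k$ alone gives convergence when $\sum G_k^{-4}=\infty$. To reach the exponent two, we must control $\theta_k$. For this purpose we express the momentum as an average of past residuals. Define

$$N_0=0,\qquad N_{k+1}=\phi_kN_k+\gamma\xi_k,\qquad \alpha_k=\frac{\gamma\xi_k}{N_{k+1}},\qquad V_{k+1}=-\frac{v_{k+1}}{N_{k+1}}.$$

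Then $0<\alpha_k\le1$ and $V_1=E(z_0)$. By (2.5),

$$V_{k+1}=(1-\alpha_k)V_k+\alpha_kE(z_k)\quad(k\ge1),\qquad s_k=-c_kU_k. \tag{3.4}$$

Here $0<c_k\le2N_{k+1}$, and $U_k$ is a convex combination of $E(z_k)$ and $V_{k+1}$. In particular,

$$\|s_k\|\le CN_{k+1}. \tag{3.5}$$

Since $N_{k+1}\le\phi N_k+\gamma\xi_k$, the sequence $\{N_k\}$ inherits summability or square summability from $\{\xi_k\}$.

**Lemma 3.3.** *Under the hypotheses of Lemma 3.2, $\sum_k\xi_k\sin^2\theta_k<\infty$.*

*Proof.* Put $\Delta_k=\|V_k-e_k\|$ for $k\ge1$. Choose $C_1>0$ with $L\|s_k\|\le C_1N_{k+1}$ for all $k$. By (3.4),

$$\Delta_{k+1}\le(1-\alpha_k)\Delta_k+\alpha_kLh_k+C_1N_{k+1}.$$

The identity $N_{k+1}=\phi_kN_k+\alpha_kN_{k+1}$ also gives

$$N_{k+1}\le(1-\alpha_k)\phi N_k+2\alpha_kN_{k+1}.$$

Let $K=C_1/(1-\phi)$ and $T_k=\Delta_k+KN_k$. Since $(C_1+K)\phi\le K$, these inequalities combine to

$$T_{k+1}\le(1-\alpha_k)T_k+\alpha_kC(h_k+N_{k+1}).$$

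By convexity of the fourth power,

$$\alpha_kT_k^4\le T_k^4-T_{k+1}^4+C(h_k^4+N_{k+1}^4).$$

Both $\sum h_k^4$ and $\sum N_k^2$ are finite, so $\sum\alpha_kT_k^4<\infty$. Consequently,

$$\gamma\sum_k\xi_kT_k^2=\sum_k\alpha_kN_{k+1}T_k^2\le\sum_k\alpha_k(N_{k+1}^2+T_k^4)<\infty.$$

Finally, $s_{k-1}$ is a multiple of $U_{k-1}$, so

$$\|e_k\|\sin\theta_k\le\|U_{k-1}-e_k\|\le Lh_{k-1}+T_k.$$

Since $\sum\xi_kh_{k-1}^2\le C\sum\xi_k\xi_{k-1}<\infty$, the claim follows. □

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. If $\sum G_k^{-2}=\infty$, then every run of Algorithm 1 converges.*

*Proof.* A stalled run would satisfy $\sum M_k^{-2}\le\sum a_k^2<\infty$, by Lemmas 2.1, 3.2 and 3.3. Now apply Lemma 3.1. □

Recall that $E$ is $m$-strongly monotone, with $m>0$, if $(E(x)-E(y))^\top(x-y)\ge m\|x-y\|^2$ for all $x,y$. A continuous mapping with this property has a unique zero and satisfies Assumption 3.1.

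**Theorem 3.2.** *Let $E$ be strongly monotone and Lipschitz continuous. Every run of Algorithm 1 converges in each of the following cases:*

*(i) $\phi=0$, with arbitrary $G_k\in[1,\infty]$;*

*(ii) $\phi>0$ and $\sum\phi^{-k}G_k^{-2}=\infty$.*

*Proof.* Suppose that the run stalls. We reach a contradiction in three parts.

**Part I.** We show that $U_k-e_k\to0$. Strong monotonicity gives

$$E(z_k)^\top(z_k-x^*)\ge mL^{-2}\|E(z_k)\|^2\ge c.$$

Lemma 3.1 then yields $\sum\xi_k<\infty$, and hence $\sum N_k<\infty$. By (3.5), $\{y_k\}$ converges. Thus $e_k$ and $E(z_k)$ tend to a common limit $\bar e\ne0$.

We claim that

$$\sum_k\alpha_k=\infty. \tag{3.6}$$

If $\phi=0$, then $\alpha_k=1$. If $\phi>0$ and $\sum\alpha_k<\infty$, then $(1-\alpha_k)N_{k+1}\le\phi N_k$ implies $N_{k+1}\le C\phi^k$. It follows that

$$\phi^{-k}M_k^{-2}\le\phi^{-k}a_k^2\le C\phi^{-k}\xi_k\le C\alpha_k,$$

contrary to (ii). This proves (3.6). By (3.4) and (3.6), $V_k\to\bar e$, and therefore $U_k\to\bar e$.

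**Part II.** We show that $a_{k+1}\ge c\alpha_k$ for large $k$. Since $s_k=-c_kU_k$, for large $k$ we have

$$-p_k^\top e_k\ge m\|s_k\|\,\|U_k\|-L\|s_k\|\,\|U_k-e_k\|\ge c\|s_k\|>0.$$

Monotonicity gives $\xi_k\|E(z_k)\|^2\le t_ka_k\|e_k\|^2$. Together with (2.4) and (3.5), this yields

$$\frac1{\widetilde\Gamma_{k+1}}\ge\frac{c\,t_ka_k}{\|s_k\|}\ge\frac{c\,\xi_k}{N_{k+1}}\ge c\alpha_k.$$

The reset $\Gamma_{k+1}=1$ occurs only finitely often, because $a_k\to0$. Hence $a_{k+1}\ge1/\widetilde\Gamma_{k+1}\ge c\alpha_k$ for large $k$.

**Part III.** By Part II and Lemma 3.2, for large $k$,

$$\alpha_k^2\le Ca_{k+1}^2\le C\xi_{k+1}\le C\alpha_{k+1}N_{k+2}.$$

Thus $\alpha_k\le\frac12\alpha_{k+1}+CN_{k+2}$. Summing, and using $\alpha_k\le1$ and $\sum N_k<\infty$, we obtain $\sum\alpha_k<\infty$. This contradicts (3.6). □

## 4 Counterexamples

All three examples are planar. Let $J$ denote rotation through $\pi/2$, and put

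$$S_k=\sum_{j=1}^kM_j^{-2}.$$

In each example $\widetilde\Gamma_k>1$ at every iteration, so the lower safeguard plays no role.

### 4.1 Example I: A residual of constant length

The mapping

$$E(x)=\frac{Jx}{\max\{1,\|x\|\}} \tag{4.1}$$

is $1$-Lipschitz, vanishes only at $0$, and satisfies $E(x)^\top x=0$. Thus Assumptions 3.1 and 3.2 hold.

**Theorem 4.1.** *Let the parameters be arbitrary, and put $D=5/(4\Gamma_{\min})+\max\{1/r,\varrho\}$. Apply Algorithm 1 to (4.1) with $\|x_0\|=R\ge8(D+1)$. If*

$$12(1+S_K)\le(1-\phi)R^2,$$

*then $\|x_k\|\ge R/2$ for all $k\le K+1$. In particular, if $\sum G_k^{-2}<\infty$ and $R$ is large enough, then $\|E(x_k)\|=1$ for all $k$.*

*Proof.* Suppose that $\|x_j\|\ge R/2$ for $j\le k$, where $k\le K$. For these $j$, we have $\|y_j-x_j\|\le1$ and $h_j\le D$. Consequently,

$$\|e_j\|=\|E(z_j)\|=1,\qquad \|z_j\|\ge\|y_j\|/2,\qquad x_j^\top z_j>0,\qquad y_j^\top z_j>0.$$

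Since $(Jz_j)^\top y_j=-\|y_j\|\,z_j^\top e_j=t_ja_j\|y_j\|$, we obtain

$$\xi_j=t_ja_j\frac{\|y_j\|}{\|z_j\|}\le\frac5{2\Gamma_j}. \tag{4.2}$$

We next check that $p_j\ne0$ for $j<k$. Put $\Omega_j=(Jx_j)^\top v_j=(Jy_j)^\top v_j$. The vector $u_j$ is a negative multiple of $Jz_j$, so

$$\Omega_{j+1}=\phi_j\Omega_j+(Jx_j)^\top u_j\le\phi_j\Omega_j.$$

As $\Omega_0=0$, it follows that $\Omega_j\le0$ and

$$(Jy_j)^\top s_j=(1+\phi_{j+1})(Jy_j)^\top u_j+\phi_{j+1}\phi_j\Omega_j<0.$$

Hence $y_{j+1}$ is not parallel to $y_j$, and $p_j\ne0$.

Now (2.2) gives $F_j=1/2$, so $\Gamma_{j+1}\ge\min\{2\Gamma_j,M_{j+1}\}$. Therefore $\Gamma_{j+1}^{-2}\le\frac14\Gamma_j^{-2}+M_{j+1}^{-2}$, and (4.2) yields

$$\sum_{j=0}^k\xi_j^2\le\frac{25}4\cdot\frac43(1+S_k)\le9(1+S_k).$$

In (3.1) we have $Q_j=\gamma(2-\gamma)\xi_j^2\le\xi_j^2$. Thus $[W_{j+1}]_-\le\phi[W_j]_-+\xi_j^2$, and

$$\|x_{k+1}\|^2\ge R^2-\frac{9(1+S_k)}{1-\phi}\ge\frac{R^2}4.$$

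This completes the induction. □

For the original method, $G_k\equiv1$, the residual therefore remains equal to one for at least $\Gamma_{\max}^2\big((1-\phi)R^2/12-1\big)$ iterations.

### 4.2 Example II: A linear monotone system

The experiments in [11] use $\varsigma=1$, $\phi=10^{-3}$ and $\gamma\in\{1.4,1.9\}$. For such parameters, a linear example suffices.

**Theorem 4.2.** *Let $\varsigma=1$, $\gamma\in(1,2)$, $\phi\le1/50$ and $x_0\ne0$. For all sufficiently small $\omega>0$, independently of the caps, the run on $E(x)=\omega Jx$ is infinite and satisfies*

$$\|y_{k+1}\|\ge\|x_0\|\exp\Big(-\frac{9\omega^2\gamma^2}{\gamma^2-1}(1+S_k)\Big). \tag{4.3}$$

*In particular, it stalls if $\sum G_k^{-2}<\infty$.*

*Proof.* By (2.5) and (3.2), $\|y_k\|\le B$, where $B$ is independent of $\omega$ and the caps. Skew-symmetry gives

$$-E(y_k+td_k)^\top d_k=a_k\|e_k\|^2,\qquad u_k^\top y_k=-\|u_k\|^2/\gamma.$$

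We prove by induction that

$$y_k\ne0,\qquad a_k=1/\Gamma_k\le1,\qquad \|g_k\|\le a_k\|e_k\|, \tag{4.4}$$

$$\|v_k\|\le2.5\|u_k\|,\qquad |v_k^\top y_k|\le12\|u_k\|^2. \tag{4.5}$$

These hold for $k=0$. All $O(\omega)$ terms below are uniform in $k$ and in the caps.

Condition (4.4) implies $\|d_k\|^2\le2a_k^2\|e_k\|^2$. Hence $t=1$ passes (2.3) as soon as $2\sigma\nu\omega(1+2\omega)B\le1$. Thus $t_k=\zeta_k=1$, and

$$\|u_k\|=\gamma\omega a_k\frac{\|y_k\|^2}{\|z_k\|}=\gamma\omega a_k\|y_k\|(1+O(\omega)). \tag{4.6}$$

Write $\varphi=\phi_{k+1}$. Since $s_k=(1+\varphi)u_k+\varphi\phi_kv_k$, (4.5) gives

$$1+0.95\varphi\le\frac{\|s_k\|}{\|u_k\|}\le1+1.05\varphi,\qquad \frac{1+0.52\varphi}{\gamma}\le\frac{-s_k^\top y_k}{\|u_k\|^2}\le\frac{1+1.48\varphi}{\gamma}.$$

For this mapping $F_k=-s_k^\top y_k/\|s_k\|^2$, so

$$0.47\le F_k\le1/\gamma.$$

It follows that $\Gamma_{k+1}=\min\{\Gamma_k/F_k,M_{k+1}\}$ and $0.47a_k\le a_{k+1}\le1$. Also $\|s_k\|\le3\omega a_k\|y_k\|$, so $\|y_{k+1}\|=\|y_k\|(1+O(\omega))$. Moreover,

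$$\sin\theta_{k+1}=\frac{|s_k^\top y_{k+1}|}{\|s_k\|\,\|y_{k+1}\|}=\frac{(1-F_k)\|s_k\|}{\|y_{k+1}\|}=O(\omega a_{k+1}).$$

By Lemma 2.1, (4.4) holds at $k+1$ for small $\omega$. Formula (4.6) then gives $\|u_{k+1}\|\ge0.45\|u_k\|$. Since $\|v_{k+1}\|\le1.05\|u_k\|$ and

$$|v_{k+1}^\top y_{k+1}|\le\phi|v_k^\top y_k|+|u_k^\top y_k|+\|v_{k+1}\|\,\|s_k\|\le2.33\|u_k\|^2,$$

(4.5) also holds at $k+1$.

Finally,

$$\|y_{k+1}\|^2=\|y_k\|^2+(1-2F_k)\|s_k\|^2\ge(1-9\omega^2\Gamma_k^{-2})\|y_k\|^2.$$

The recursion $\Gamma_{k+1}^{-2}\le\gamma^{-2}\Gamma_k^{-2}+M_{k+1}^{-2}$ gives

$$\sum_{j=0}^k\Gamma_j^{-2}\le\frac{1+S_k}{1-\gamma^{-2}}.$$

Using $1-a\ge e^{-2a}$ for $0\le a\le1/2$, we obtain (4.3). □

### 4.3 Example III: A strongly convex problem with inertia

Here the first step is almost orthogonal to the residual. Inertia keeps the iterates moving in that direction. Small perturbations of a quadratic then make every MSM quotient very large, while the Perry term forces the line search to backtrack.

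**Theorem 4.3.** *Let $\phi\in(0,1)$, $\inf_{k\ge1}\phi^{-2k}\epsilon_k>0$ and $\eta>0$. There is $\delta>0$, independent of the caps, with the following property. If*

$$\sum_{k\ge1}\phi^{-k}M_k^{-2}\le\delta,$$

*then there are $x_0\in\mathbb R^2$ and an $m$-strongly monotone, $L$-Lipschitz gradient mapping $E$, with*

$$E(0)=0,\qquad L/m\le(1+\eta)\max\{1,1/\gamma\},$$

*such that $\{x_k\}$ converges to a nonzero point.*

*Proof.* Fix $\kappa$ with

$$\max\{1,1/\gamma\}<\kappa<(1+\eta)\max\{1,1/\gamma\}.$$

We take $\vartheta>0$ small, put $\delta=\vartheta^8$, and then take $R>0$ small in terms of $\vartheta$. In this proof, $c$, $C$ and the implied constants are independent of $k$, $\vartheta$, $R$ and the caps.

**Part I. The first step.** Set

$$\lambda=\frac{1-\kappa(\kappa^2-1)\vartheta^2}{\varsigma},\qquad A=\lambda\operatorname{diag}(1,\kappa),\qquad y_0=R(1,\vartheta)^\top.$$

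For the mapping $Ax$, the first trial point $z_0=y_0-\varsigma Ay_0$ satisfies

$$Az_0=\lambda R\kappa(\kappa-1)\vartheta\,\big((\kappa+1)\vartheta,\ -1+O(\vartheta^2)\big)^\top.$$

Hence

$$w:=-\frac{Az_0}{\|Az_0\|}=\big(-(\kappa+1)\vartheta,\ 1\big)^\top+O(\vartheta^2),\qquad w^\top e_0=-\lambda R\vartheta(1+O(\vartheta)).$$

Test (2.3) holds if $-w^\top e_0\ge\sigma\nu\varsigma\|e_0\|^2$, which is true for small $R$. Thus

$$u_0=\ell_0w,\qquad \ell_0=-\gamma\varsigma\,w^\top e_0=\gamma\vartheta R(1+O(\vartheta)). \tag{4.7}$$

Put $\ell_k=\phi^k\ell_0$. Let $w^\perp$ be the unit vector orthogonal to $w$ with positive first coordinate. Then

$$Aw=\lambda\kappa w+O(\vartheta),\qquad e_0=\lambda R(w^\perp+O(\vartheta)).$$

**Part II. The perturbations.** Let $I=\{\tau w:0\le\tau\le\phi/(1-\phi)\}$. Choose a smooth function $\Psi$ with compact support in $\{x:w^\top x>-1/2\}$ such that $\Psi(x)=(w^\perp)^\top x$ within distance $1/4$ of $I$. We choose it in the frame $(w^\perp,w)$, so its support radius and derivative bounds depend only on $\phi$. Define

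$$\psi_j(x)=b_j\ell_j^2\,\Psi\Big(\frac{x-y_j}{\ell_j}\Big),\qquad E_k(x)=Ax+\sum_{j=1}^k\nabla\psi_j(x).$$

We shall choose the numbers $b_k$ successively and perform iteration $k$ with $E_k$.

Suppose that iterations $0,\dots,k-1$ have been performed, that $|b_j|\le\sqrt\vartheta$ for $j\le k$, and that

$$\sum_{j=1}^{k-1}\phi^{-j}\|u_j\|\le\vartheta^2\ell_0. \tag{4.8}$$

As long as the inertial parameter equals $\phi$, we have

$$v_{j+1}=\phi^j\sum_{i=0}^j\phi^{-i}u_i,\qquad \|v_{j+1}\|\le2\ell_j\qquad(j<k).$$

The hypothesis on $\epsilon_j$ therefore ensures, for small $R$, that $\phi_1=\dots=\phi_k=\phi$. By (2.5),

$$s_0=(1+\phi)\ell_0w,\qquad s_j=\ell_{j+1}(w+O(\vartheta^2))\quad(1\le j<k). \tag{4.9}$$

We record four consequences, valid for small $\vartheta$.

(a) For $1\le j\le k$, we have $w^\top s_{j-1}\ge3\ell_j/4$. Hence the numbers $w^\top y_j$ increase, and

$$\operatorname{supp}\psi_j\subset\{x:w^\top(x-y_{j-1})>\ell_j/4\}.$$

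(b) For $1\le j\le i\le k$, the point $(y_i-y_j)/\ell_j$ lies within $1/8$ of $I$. Thus $\nabla\psi_j=b_j\ell_jw^\perp$ on the ball with centre $y_i$ and radius $\ell_j/8$.

(c) A point of $\operatorname{supp}\psi_i$ lies within $C\ell_i$ of $y_i$. By (b), $\nabla^2\psi_j$ vanishes there whenever $i-j$ exceeds a constant depending only on $\phi$. So only boundedly many of these Hessians are nonzero at any point, and

$$\|\nabla E_k-A\|\le C\sqrt\vartheta. \tag{4.10}$$

In particular, $E_k$ is $\frac12$-strongly monotone and has a bounded Lipschitz constant.

(d) By (a) and (b), for $j\le k$,

$$e_j=Ay_j+\sum_{i=1}^jb_i\ell_iw^\perp=\lambda R(w^\perp+O(\vartheta)).$$

Since $\lambda\kappa\ge1/(\gamma\varsigma)$, (4.7) and (4.9) give

$$w^\top e_j\ge-\frac{\ell_0}{\gamma\varsigma}+\lambda\kappa(1+\phi)\ell_0-C\vartheta\ell_0\ge c\vartheta R\qquad(1\le j\le k). \tag{4.11}$$

**Part III. The induction step.** We have $p_{k-1}=As_{k-1}+b_k\ell_kw^\perp$. By (d), $p_{k-1}^\top e_{k-1}$ is affine in $b_k$, with slope at least $c\ell_kR$ and constant term $O(\vartheta\ell_kR)$. It therefore vanishes at some $b^*=O(\vartheta)$.

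Because $\|p_{k-1}\|\ge\|s_{k-1}\|/2$, formula (2.4) shows that $\widetilde\Gamma_k\to+\infty$ as $b_k\uparrow b^*$. Choose $b_k=O(\vartheta)$ slightly below $b^*$, so that

$$|b_k|\le\sqrt\vartheta,\qquad p_{k-1}^\top e_{k-1}<0,\qquad \widetilde\Gamma_k\ge\phi^{-k}\vartheta^{-4}.$$

Then $a_k^2\le2(M_k^{-2}+\phi^{2k}\vartheta^8)$. The same choice was made at all earlier steps, so

$$\sum_{j=1}^k\phi^{-j}a_j^2\le C\vartheta^8. \tag{4.12}$$

For every $\frac12$-strongly monotone mapping with value $e_k$ at $y_k$, the left side of (2.3) is at most $a_k\|e_k\|^2-\frac t2\|d_k\|^2$. A trial step is therefore rejected unless

$$t\|d_k\|^2\le2a_k\|e_k\|^2. \tag{4.13}$$

Call a trial point satisfying (4.13) a *candidate*. Since $t\le1$, every candidate lies within $\sqrt{2a_k}\,\|e_k\|=O(\vartheta^2R)$ of $y_k$. Hence $\|E_k(z_k)\|\ge\|e_k\|/2$, and

$$\|u_k\|\le2\gamma t_ka_k\|e_k\|. \tag{4.14}$$

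If $k=1$, this gives $\|u_1\|\le C\vartheta^4R$. Moreover, all candidates lie within $\ell_2/4$ of $y_1$.

Now let $k\ge2$. Write $s=s_{k-1}$, $p=p_{k-1}$, $\hat s=s/\|s\|$ and $q=p-(\hat s^\top p)\hat s$. We have

$$\hat s=w+O(\vartheta^2),\qquad \hat s^\top p\ge\|s\|/2,\qquad \|q\|\le C\vartheta\|s\|,\qquad \|s\|\le C\vartheta R.$$

The first branch of $\beta_k$ applies. By (4.11), its numerator satisfies

$$e_k^\top q=e_{k-1}^\top p-(\hat s^\top p)(\hat s^\top e_{k-1})+\|q\|^2\le-c\vartheta R\|s\|.$$

Its denominator is at most $C\|s\|^2$, so $\beta_k\|s\|\le-c\vartheta R$. The component of $\hat s$ orthogonal to $e_k$ is $w+O(\vartheta)$. Using also $w^\top e_k>0$, we obtain

$$w^\top d_k\le-c\vartheta R. \tag{4.15}$$

Thus $\|d_k\|\ge c\vartheta R$. Relations (4.13) and (4.14) now give

$$\|u_k\|\le Ca_k^2R/\vartheta^2.$$

Together with (4.12), these estimates show that, for every $k\ge1$,

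$$\sum_{j=1}^k\phi^{-j}\|u_j\|\le C(\vartheta^4+\vartheta^6)R\le\vartheta^2\ell_0.$$

This is (4.8) for the next step, so the construction continues indefinitely.

**Part IV. The limiting mapping.** Put

$$f(x)=\tfrac12x^\top Ax+\sum_{j\ge1}\psi_j(x).$$

The series and its gradient series converge uniformly. By (4.10), $E=\nabla f$ is strongly monotone and Lipschitz, with

$$m=\lambda-C\sqrt\vartheta,\qquad L=\lambda\kappa+C\sqrt\vartheta.$$

The required bound on $L/m$ holds for small $\vartheta$. All supports lie within $O(\vartheta R)$ of $y_0$. They therefore miss $0$ and $z_0$, and they miss $y_0$ by (a). Thus $E(0)=0$, and iteration $0$ is unchanged.

For $k\ge1$, every $\psi_j$ with $j>k$ vanishes near $y_k$ and near every candidate of iteration $k$. This follows from (a), using the radius $\ell_2/4$ when $k=1$ and (4.15) when $k\ge2$. All other trial points are rejected for both $E_k$ and $E$.

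The constructed sequence is therefore the run of Algorithm 1 on $E$. By (4.9) and (2.5), both $y_k$ and $x_k$ converge to a point $y_0+O(\vartheta R)\ne0$. □

Combining Sections 3 and 4 gives the exact criteria.

**Theorem 4.4.** *Fix $\{G_k\}$ and all parameters of Algorithm 1 other than $\Gamma_{\max}$.*

*(i) For each $\Gamma_{\max}\ge1$, all runs on all mappings satisfying Assumptions 3.1 and 3.2 converge if and only if $\sum G_k^{-2}=\infty$. If $\varsigma=1$, $\gamma>1$ and $\phi\le1/50$, the same criterion holds for the subclass of monotone linear mappings.*

*(ii) If $\phi=0$, all runs on strongly monotone Lipschitz mappings converge, whatever the caps.*

*(iii) If $\phi>0$ and $\inf_{k\ge1}\phi^{-2k}\epsilon_k>0$, all runs on strongly monotone Lipschitz mappings converge for every $\Gamma_{\max}\ge1$ if and only if $\sum\phi^{-k}G_k^{-2}=\infty$.*

*Proof.* Part (i) follows from Theorems 3.1, 4.1 and 4.2. Part (ii) and sufficiency in (iii) are Theorem 3.2. If the series in (iii) converges, Theorem 4.3 applies as soon as

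$$\Gamma_{\max}^2\ge\delta^{-1}\sum_{k\ge1}\phi^{-k}G_k^{-2}.\qquad\square$$

The condition on the control sequence in (iii) holds for the choice $\epsilon_k=k^{-2}$ used in [11].

## 5 Conclusions

The upper safeguard of the ASPCGP method can be relaxed, but under the original assumptions it cannot be removed. Caps of order $k^s$, $s\ge0$, preserve global convergence exactly when $s\le1/2$. On strongly monotone Lipschitz equations, only inertia makes a cap necessary. Under the control condition of Theorem 4.4(iii), caps $\Gamma_{\max}q^k$, $q\ge1$, guarantee convergence for every $\Gamma_{\max}$ exactly when $q\le\phi^{-1/2}$.

Two cases remain open. We have not determined the criterion for merely monotone mappings outside the parameter range of Example II. Also, when the cap is finite, our strongly convex counterexample requires a sufficiently large $\Gamma_{\max}$.
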